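# LOWER BOUNDS FOR I.I.D. GAUSSIAN MOVING AVERAGE MODELS WITH FINITE PRECISION OR A SECOND FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $g=a^2$, in integrated squared error, from $N$ independent copies of $X(t)=\int_0^t a(t-s)dW(s)$. For $g$ in a periodic Sobolev ball of order $\beta$, with no regularity imposed on $a$ itself, Comte and Genon-Catalot (2021) obtained the rate $N^{-\beta/(\beta+1)}$. They asked about optimality, and whether the factor $\log N$ in their penalty is structural. We prove that the exponent is optimal when the paths are recorded with a uniform error $\sigma\le N^{-1/2}$ such that $\log(1/\sigma)=N^{o(1)}$. An estimator with a better exponent on exact paths has Lipschitz constant at least $\exp(N^c)$. We also show that their trigonometric selection rule has no uniform polynomial rate if $\log N$ is replaced by a factor of smaller order. With two or more Brownian factors, we obtain sharp orders from exact paths: $N^{-\beta/(\beta+1)}$ is minimax, and $(\log N/N)^{\beta/(\beta+1)}$ is the best adaptive rate. For a long enough observation time, the same holds on Sobolev-Laguerre balls, where it improves the published rates. The unrestricted minimax risk for exact one-factor paths is not determined here.

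**Keywords.** Adaptation. Continuous time moving average. Laguerre basis. Minimax lower bounds. Model selection.

**MSC 2020.** 62G05, 62C20, 62M09.

## 1. Introduction

When a dynamical system is observed repeatedly from rest, the growth of its variance carries information on its response to past shocks. A natural model for such functional data is the continuous time moving average

$$X(t)=\sum_{k=1}^r\int_0^t a_k(t-s)\,dW_k(s),\tag{1}$$

where $W_1,\dots,W_r$ are independent Brownian motions and $a=(a_1,\dots,a_r)$ is deterministic. We observe independent copies $X_1,\dots,X_N$ on $[0,T]$ and estimate $g=|a|^2$, the derivative of $G(t)=\mathbb E X^2(t)$.

Comte and Genon-Catalot (2021), hereafter CGC, introduced this problem for $r=1$. On periodic Sobolev balls of order $\beta$, their projection estimators have rate $N^{-\beta/(\beta+1)}$, and $N^{-2\beta/(2\beta+1)}$ for differentiable kernels. On Sobolev-Laguerre balls, the corresponding rates are $N^{-\beta/(\beta+3)}$ and $N^{-\beta/(\beta+2)}$. Their data-driven choice of dimension uses an extra factor $\log N$. They leave open whether this factor is needed (their Section 4), and in what sense the rates might be optimal (their Section 6). We know of no published lower bound that answers either question.

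Other work on moving averages mostly concerns one stationary path: see Brockwell *et al.* (2013) and Kampf *et al.* (2017) for the kernel, and Belomestny *et al.* (2019) for the driving noise. Closer in spirit, Berger and Holzmann (2025) obtain minimax rates for derivatives of the mean of rough functional data. Here $g$ is the derivative of the mean of $X^2$, but this mean cannot be moved independently of the noise, since $a$ determines both.

In the present paper, we first consider the model of CGC. We construct two kernels whose squares are well separated, although their samples can be coupled to agree up to an exponentially small error. It follows that the exponent $\beta/(\beta+1)$ can only be beaten by extremely unstable estimators. We also give a kernel with constant square on which the selection rule of CGC fails without the logarithm.

We then allow $r\ge2$, which requires no change in the estimators. With exact observations and no restriction on the procedure, the trigonometric estimator of CGC is minimax, and their adaptive rate is optimal, logarithm included. A logarithmic price for adaptation is classical for pointwise loss (Lepski (1990), Brown and Low (1996)), and we use the two-point argument from that setting. Under integrated loss a price is unusual, although it is known to occur in severely ill-posed problems (Tsybakov (2000)).

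Two ideas come from phase retrieval. Reflecting a zero of a transform preserves its modulus (Walther (1963)), and the phases of well separated components are nearly free (Alaifari *et al.* (2019)). The work here is to bound how much a process started at time $0$ reveals about such phase changes, while keeping $g$ smooth.

Section 2 gives the assumptions and a new variance bound for the Laguerre basis. Section 3 deals with minimax rates and Section 4 with adaptation. Remarks follow in Section 5 and proofs in Section 6. Section 7 states the classical results that we use.

## 2. Risk bounds on a fixed space

### 2.1. Assumptions and regularity classes

We consider the two settings of CGC.

- **Trigonometric case.** The horizon is fixed, and we rescale it to $T=1$. We set $I=[0,1]$, $\varphi_0=1$, $\varphi_{2j-1}(t)=\sqrt2\cos(2\pi jt)$, $\varphi_{2j}(t)=\sqrt2\sin(2\pi jt)$ and $w_j=j^2$. Dimensions $m$ are odd.
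- **Laguerre case.** The horizon may depend on $N$. We set $I=\mathbb R^+$, $w_j=j$ and
$$\varphi_j(t)=\ell_j(t)=\sqrt2e^{-t}\sum_{k=0}^j\binom jk\frac{(-2t)^k}{k!}.$$

Norms and scalar products are those of $\mathbb L^2(I)$. Put $\theta_j=\langle g,\varphi_j\rangle$ and $g_m=\sum_{j<m}\theta_j\varphi_j$. For fixed $B,R>0$ and real $\beta>0$, define

$$\mathcal A_r(\beta)=\Big\{a:I\to\mathbb R^r\ :\ g\in\mathbb L^2(I),\ \int_Ig\le B,\ \sum_{j\ge1}w_j^\beta\theta_j^2\le R^2\Big\}.$$

These are the regularity conditions of CGC, in ellipsoid form. They bear on $g$ only, so the kernel may change sign freely. On this class, $\|g-g_m\|^2\le R^2w_m^{-\beta}$ and $\|g\|^2\le2B^2+R^2$.

We shall use the reference function

$$g_*(t)=(B/2)e^{-2\gamma t},$$

with $\gamma=0$ in the trigonometric case and $\gamma=1/2$ in the Laguerre case. It is a multiple of $\varphi_0$, so every kernel with $|a|^2=g_*$ belongs to $\mathcal A_r(\beta)$ for all $\beta$.

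The positive constants $c,C$, and the meaning of "$N$ large", may depend on $\beta,B,R$ and on the other fixed parameters of a statement. They never depend on $N,T,r$ or on the precision $\sigma$.

### 2.2. Variance of the projection estimator

For a function $u$ on $[0,T]$, let $\mu_j(u)=\varphi_j(T)u(T)-\int_0^T\varphi_j'u$. Then $\mu_j(G)=\int_0^Tg\varphi_j$. The estimator of CGC is

$$\tilde g_m=\sum_{j<m}\tilde\theta_j\varphi_j,\qquad\tilde\theta_j=\mu_j\Big(\frac1N\sum_{i=1}^NX_i^2\Big).$$

By their formula (8), it coincides with their other estimator when $a$ is continuously differentiable.

**Proposition 1.** *Let $r\ge1$, $g\in\mathbb L^2(I)$ and $\int_Ig\le B$. Then $\mathbb E\|\tilde g_m-g\|^2-\|g-g_m\|^2$ is at most:*

*(i) $CB^2m^2/N$ in the trigonometric case;*

*(ii) $C\Lambda^2m/N$ in the trigonometric case, if $a$ is $C^1$ and $|a(0)|^2+\int_0^1|a'|^2\le\Lambda$;*

*(iii) $32B^2m/N+2B^2me^{-T}$ in the Laguerre case, if $T\ge32m$.*

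*Here $C$ is a numerical constant.*

For $r=1$, the orders in (i) and (ii) are due to CGC. Bound (iii) replaces the orders $m^3/N$ and $m^2/N$ from which they derive their Laguerre rates. Their inequality (16) also contains a term $m/N$, but with a factor $\log T$, a remainder $T/N$ and an additional assumption at the origin.

## 3. Optimal rates of convergence

### 3.1. One factor observed with finite precision

This subsection concerns the trigonometric case with $r=1$. We assume that

$$\exp(-N^{1/(4\beta)})\le\sigma\le N^{-1/2}.\tag{2}$$

**Proposition 2.** *For $N$ large and $\sigma$ satisfying (2), there are bounded kernels $a^+,a^-\in\mathcal A_1(\beta)$ whose squares satisfy*

$$\|g^+-g^-\|^2\ge c\big(N\log^4(1/\sigma)\big)^{-\beta/(\beta+1)},$$

*and whose samples have continuous paths and can be coupled so that*

$$\mathbb P\Big(\max_{i\le N}\sup_{t\le1}|X_i^+(t)-X_i^-(t)|\le\sigma\Big)\ge\frac12.$$

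Define the risk at precision $\sigma$ by $\mathcal R_\sigma(\hat g,a)=\sup_Y\mathbb E\|\hat g(Y)-g\|^2$. The supremum is over all measurable records $Y=(Y_1,\dots,Y_N)$, defined jointly with the sample, such that $|Y_i(t)-X_i(t)|\le\sigma$ for all $i,t$.

**Theorem 1.** *For $N$ large and $\sigma$ satisfying (2),*

$$c\big(N\log^4(1/\sigma)\big)^{-\beta/(\beta+1)}\le\inf_{\hat g}\sup_{a\in\mathcal A_1(\beta)}\mathcal R_\sigma(\hat g,a)\le CN^{-\beta/(\beta+1)}.$$

*The upper bound is attained by $\tilde g_m$ with $m\asymp N^{1/(2\beta+2)}$.*

Thus, improving the exponent requires a number of exact digits that grows like a power of $N$. There are analogous statements for exact data and for random measurement errors.

**Corollary 1.** *(i) Let $\beta/(\beta+1)<\tau\le1$. Suppose that estimators computed from exact paths have maximal risk $O(N^{-\tau})$ on $\mathcal A_1(\beta)$. Then, for $N$ large, their Lipschitz constants from $(C([0,1])^N,\|\cdot\|_\infty)$ to $\mathbb L^2([0,1])$ are at least*

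$$\exp(cN^\zeta),\qquad\zeta=\frac14\Big(\frac{\tau(\beta+1)}\beta-1\Big)>0.$$

*(ii) Fix $A\ge1$ and let $J=\lceil N^A\rceil$. Suppose that the values $X_i(l/J)$, $1\le l\le J$, are observed with independent $\mathcal N(0,N^{-2A})$ errors. Then, for $N$ large, the minimax risk on $\mathcal A_1(\beta)$ lies between $c(N\log^4N)^{-\beta/(\beta+1)}$ and $CN^{-\beta/(\beta+1)}$.*

### 3.2. Several factors observed exactly

From now on, the paths are observed without error and infima are over all estimators.

**Theorem 2.** *Let $r\ge2$ and $\beta>0$. In the trigonometric case, and in the Laguerre case with $T\ge32N^{1/(\beta+1)}$, we have for $N$ large*

$$cN^{-\beta/(\beta+1)}\le\inf_{\hat g}\sup_{a\in\mathcal A_r(\beta)}\mathbb E\|\hat g-g\|^2\le CN^{-\beta/(\beta+1)}.$$

*The upper bound is attained by $\tilde g_m$ with $w_m\asymp N^{1/(\beta+1)}$, and also holds for $r=1$. The Laguerre lower bound holds for every $T\le\infty$.*

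The lower bound uses two factors, and the second kernel tends to zero uniformly. It therefore persists if that kernel is known to be bounded by any fixed positive number, however small.

The rate of CGC for differentiable kernels is also minimax with two factors, at least for $\beta\ge2$.

**Proposition 3.** *Consider the trigonometric case with $r\ge2$, $\beta\ge2$ and $\Lambda>0$. Over the $C^1$ kernels in $\mathcal A_r(\beta)$ with $|a(0)|^2+\int_0^1|a'|^2\le\Lambda$, the minimax risk has order $N^{-2\beta/(2\beta+1)}$.*

## 4. The logarithm in the adaptive procedure

Let $\mathcal M_N=\{m\text{ odd}:m^2\le N\}$ in the trigonometric case, and $\mathcal M_N=\{m:1\le m\le\min(N,T/32)\}$ in the Laguerre case. Following CGC, select

$$\tilde m\in\arg\min_{m\in\mathcal M_N}\big\{-\|\tilde g_m\|^2+\operatorname{pen}(m)\big\}.\tag{3}$$

Their trigonometric penalty has order $m^2\log N/N$. In their own model, the logarithm cannot be reduced.

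**Theorem 3.** *Consider the trigonometric case with $r=1$. For $N$ large, there is a kernel $a$, depending on $N$, with $a^2=g_*$ and the following property. For every $\kappa\in[1,\log N]$ and every deterministic penalty with $0\le\operatorname{pen}(m)\le\kappa m^2/N$,*

$$\mathbb E\|\tilde g_{\tilde m}-g_*\|^2\ge\tfrac14e^{-C\kappa}.$$

With bounded $\kappa$, the procedure is not uniformly consistent, even over kernels with the same constant square. With $\kappa=o(\log N)$, it has no uniform polynomial rate. With two factors, no other procedure avoids the logarithm.

**Theorem 4.** *Let $\beta>0$, consider either basis, and let $N$ be large.*

*(i) Let $r\ge1$ and $\operatorname{pen}(m)=\kappa B^2w_m\log N/N$, where $\kappa$ is fixed and exceeds a numerical constant $\kappa_0$. In the Laguerre case, assume that $T\ge32N^{1/(\beta+1)}$. Then*

$$\sup_{a\in\mathcal A_r(\beta)}\mathbb E\|\tilde g_{\tilde m}-g\|^2\le C\Big(\frac{\log N}N\Big)^{\beta/(\beta+1)}.$$

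*(ii) Let $r\ge2$ and $\tau>\beta/(\beta+1)$, with any $T\le\infty$ in the Laguerre case. If $\hat g$ has risk at most $N^{-\tau}$ for every kernel with $|a|^2=g_*$, then*

$$\sup_{a\in\mathcal A_r(\beta)}\mathbb E\|\hat g-g\|^2\ge c\Big(\frac{\log N}N\Big)^{\beta/(\beta+1)}.$$

The hypothesis of (ii) holds, for some $\tau$, for any estimator that is minimax up to logarithms on one class $\mathcal A_r(\beta')$ with $\beta'>\beta$. Hence the rate in (i) is the best adaptive rate when $r\ge2$. For $r=1$ and the trigonometric basis, (i) is essentially Theorem 1 of CGC.

## 5. Concluding remarks

Theorems 2 to 4 have a common cause. A square wave kernel has constant square, yet it resonates at one frequency. A single empirical coefficient then has variance of order $m^2/N$, as large as the bound for the whole projection. The problem thus contains a one-dimensional subproblem of full difficulty, and adaptation behaves as it does for pointwise loss.

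We do not determine the minimax risk for exact one-factor paths. Faster estimators are not excluded there, and Corollary 1 states how unstable they must be. Theorem 1 leaves a gap of a power of $\log(1/\sigma)$, and Proposition 3 does not cover $\beta<2$. Apart from Proposition 3, our lower bounds use kernels with many sign changes, so they do not apply to kernels known to be positive.

## 6. Proofs

Fix $\psi\in C^\infty(\mathbb R)$ with $0\le\psi\le1$, supported in $[1/8,7/8]$ and equal to $1$ on $[1/4,3/4]$. Kernels vanish on the negative half-line. The covariance of (1) is $K_a(s,t)=\int_0^\infty a(s-x)\cdot a(t-x)\,dx$, and $K_a$ also denotes the associated operator. Facts (A1) to (A6) are stated in Section 7.

### 6.1. Proof of Proposition 1

Let $\bar a=a\mathbf 1_{[0,T]}$ and

$$\bar K(s,t)=\int_{\mathbb R}\bar a(s-x)\cdot\bar a(t-x)\,dx=\int e^{i\xi(s-t)}\lambda(d\xi).$$

The measure $\lambda$ has density $|\int\bar a(t)e^{-i\xi t}dt|^2/(2\pi)$ and mass $G(T)\le B$. On $[0,T]^2$, the kernel $\bar K-K_a$ is positive semidefinite, being the contribution of $x<0$. By the Schur product theorem, so is the pointwise product $(\bar K-K_a)(\bar K+K_a)$.

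Write $e_\xi(t)=e^{i\xi t}$. Since $\operatorname{Cov}(X^2(s),X^2(t))=2K_a(s,t)^2$, we get

$$\sum_{j<m}\operatorname{Var}\mu_j(X^2)\le2\int V_m\,d(\lambda*\lambda),\qquad V_m(\xi)=\sum_{j<m}|\mu_j(e_\xi)|^2.\tag{4}$$

In the trigonometric case, Bessel's inequality gives, for any $u$,

$$\sum_{j<m}|\mu_j(u)|^2\le2m|u(1)|^2+2\pi^2m^2\|u\|^2.\tag{5}$$

Hence $V_m\le Cm^2$, which proves (i).

Integration by parts gives $\mu_j(e_\xi)=\varphi_j(0)+i\xi\int_0^1\varphi_je_\xi$, so that also $V_m(\xi)\le2m+2\xi^2$. Therefore

$$V_m(\xi+\xi')\le C\big(m+\min(\xi^2,m^2)+\min(\xi'^2,m^2)\big).$$

Under the assumption of (ii), another integration by parts bounds the density of $\lambda$ by $C\Lambda/(1+\xi^2)$. Then (4) is at most $C\Lambda^2m$.

In the Laguerre case, $\mu_j(e_\xi)=-\int_0^\infty\ell_j'(t)e^{i\xi\min(t,T)}dt$. By (A1),

$$\Big|\int_0^\infty\ell_j'e_\xi\Big|=\Big|\ell_j(0)+i\xi\int_0^\infty\ell_je_\xi\Big|\le2\sqrt2.$$

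From $\binom jk\le j^k/k!$ we obtain $|\ell_j(t)|\le\sqrt2\exp(2\sqrt{2jt}-t)$, which is at most $\sqrt2e^{-t/2}$ for $t\ge32j$. For $j<m$, the derivative formula in (A1) then yields $2\int_T^\infty|\ell_j'|\le8\sqrt2me^{-16m}\le1$. Thus $|\mu_j(e_\xi)|\le4$, and (4) is at most $32B^2m$. Finally,

$$|\mathbb E\tilde\theta_j-\theta_j|=\Big|\int_T^\infty g\ell_j\Big|\le\sqrt2Be^{-T/2}.$$

This proves (iii). □

### 6.2. Proof of Proposition 2

Put $L=\log(1/\sigma)$ and

$$k=\lceil(4+2/\beta)L\rceil,\quad d=200k,\quad n=\max\big(4d^2,\lceil(Nd^4)^{1/(2\beta+2)}\rceil\big),\quad\eta=c_0n^{-\beta},$$

where $c_0\le1$ is a small constant. By (2), $d^{4\beta}\le CN$. Consequently,

$$n\asymp(NL^4)^{1/(2\beta+2)},\qquad n\le CN^{1/(2\beta)}.$$

In particular, $N\le e^{2L}$ and $n\le e^{2L/\beta}$ for $N$ large.

**Step 1: an almost polynomial envelope.** We use the classical construction of cutoffs by repeated averaging (Hörmander (1983), Chapter 1). Let $\psi_k$ be the convolution of $\psi$ with $k$ copies of the uniform density on $[0,1/(16k)]$. It is supported in $[1/8,15/16]$ and equals $1$ on $[5/16,3/4]$. Moreover,

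$$\|\psi_k^{(j)}\|_\infty\le\|\psi^{(j)}\|_\infty\ \text{ for all }j,\qquad\|\psi_k^{(k+1)}\|_\infty\le(32k)^k\|\psi'\|_\infty.$$

Apply (A3) to $\psi_k'$ with degree $d-2$, and integrate. Since $16\pi/199<1/e$, we obtain a polynomial $\Psi$ of degree less than $d$ such that

$$|\psi_k-\Psi|+|\psi_k'-\Psi'|\le Ce^{-k}\quad\text{on }[-1,1].\tag{6}$$

**Step 2: the kernels.** Set

$$p_\pm(x)=(-1)^{\lfloor x\rfloor}(1\pm\eta\sin2\pi x),\qquad a^\pm(t)=\rho\,\psi_k(t)p_\pm(nt).$$

Their squares are $g^\pm=\rho^2\psi_k^2(1\pm\eta\sin2\pi nt)^2$. By (A2), the Sobolev sums of $g^\pm$ are at most $C\rho^4(1+\eta^2n^{2\beta})$. Thus $a^\pm\in\mathcal A_1(\beta)$ for a small fixed $\rho>0$. Also $g^+-g^-=4\rho^2\eta\psi_k^2\sin2\pi nt$, so $\|g^+-g^-\|^2\ge c\eta^2$, which is the required separation.

The functions $p_\pm$ are antiperiodic: $p_\pm(x+1)=-p_\pm(x)$. In the orthonormal basis $(e^{i\pi lx})_{l\text{ odd}}$ of $\mathbb L^2([0,1])$, their coefficients are

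$$\int_0^1p_\pm(x)e^{-i\pi lx}dx=\frac2{i\pi l}(1\mp i\eta s_l),\qquad s_l=\frac{2l}{l^2-4}.$$

Let $U$ be the operator that multiplies $e^{-i\pi lx}$ by $u_l=(1+i\eta s_l)/(1-i\eta s_l)$. Since $|u_l|=1$ and $u_{-l}=\bar u_l$, it is real and orthogonal. It satisfies

$$U[p_+(y-\cdot)]=p_-(y-\cdot)\ \text{ for all }y,\qquad\sum_l|u_l-1|^2\le C\eta^2.\tag{7}$$

**Step 3: approximating the paths.** For $t\in[0,1]$, we have $X^\pm(t)=\rho\int_0^1\psi_k(t-s)p_\pm(nt-ns)\,dW(s)$. Define $\bar X^\pm$ by replacing $\psi_k$ with $\Psi$ in this integral. The integrands have bounded variation, so integration by parts provides continuous versions. By (6), the difference of the integrands has supremum and variation at most $Cne^{-k}$. Hence

$$\|X^\pm-\bar X^\pm\|_\infty\le Cne^{-k}\sup_{s\le1}|W(s)|.$$

For $N$ copies and $N$ large, Markov's inequality gives

$$\mathbb P\big(\max_i\|X_i^\pm-\bar X_i^\pm\|_\infty>\sigma/2\big)\le CNne^{L-k}\le Ce^{-L}\le1/8.\tag{8}$$

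**Step 4: the covariances of the approximations.** Let $P=(P_0,\dots,P_{d-1})^\top$ be the vector of orthonormal Legendre polynomials on $[0,1]$, and write $\Psi(t-s)=h(t)\cdot P(s)$. Define

$$\phi_t^\pm(x)=\rho\,p_\pm(nt-x)h(t),\qquad\phi_t^\pm\in\mathcal H=\mathbb L^2([0,1];\mathbb R^d).$$

Split the covariance integral into $n$ intervals and substitute $s=(l+x)/n$. By antiperiodicity,

$$\mathbb E\,\bar X^\pm(t)\bar X^\pm(t')=\langle\Gamma\phi_t^\pm,\phi_{t'}^\pm\rangle_{\mathcal H},$$

where $\Gamma$ is multiplication by the matrix

$$\Gamma(x)=\frac1n\sum_{l=0}^{n-1}(PP^\top)\Big(\frac{l+x}n\Big).$$

Put $E=\Gamma-\mathrm{Id}$. For $0<x<1$, let $F_x$ be the empirical distribution function of the points $(l+x)/n$. Then $F_x(s)-s$ vanishes at $0$ and $1$ and is bounded by $1/n$. The matrix $M_x=\int_0^1(F_x(s)-s)(PP^\top)(s)\,ds$ therefore has operator norm at most $1/n$.

Define the matrix $Q$ by $P'=QP$. Integration by parts gives $E(x)=-QM_x-M_xQ^\top$. By (A3),

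$$\|Q\|_{HS}^2=\sum_{j<d}2j(j+1)(2j+1)=d^2(d^2-1).$$

We deduce that

$$\|E(x)\|_{HS}\le2d^2/n\le1/2.\tag{9}$$

**Step 5: coupling.** Let $U$ act on each coordinate of $\mathcal H$. By (7), $\phi_t^-=U\phi_t^+$. So $\bar X^+$ and $\bar X^-$ are described by the same vectors $\phi_t^+$ and by the operators $\Gamma$ and $U^*\Gamma U$. By (9), both operators are at least $\mathrm{Id}/2$.

The eigenfunctions of $U$ have modulus one, so that

$$\|E(U-\mathrm{Id})\|_{HS}^2=\sum_l|u_l-1|^2\int_0^1\|E(x)\|_{HS}^2\,dx\le C\eta^2d^4/n^2.$$

The same bound holds for $(U-\mathrm{Id})E$, by taking adjoints. Hence

$$\|U^*\Gamma U-\Gamma\|_{HS}=\|EU-UE\|_{HS}\le C\eta d^2/n.$$

By (A4), the Kullback divergence between the laws of $N$ copies of $\bar X^+$ and of $\bar X^-$ is at most $CN\eta^2d^4/n^2\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/4$.

Couple these two samples so that they coincide with probability at least $3/4$. For each sign, draw the Brownian motions from their conditional law given $(\bar X_i^\pm)_i$, and build $(X_i^\pm)_i$ from them. By (8), the required event has probability at least $3/4-1/8-1/8=1/2$. □

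### 6.3. Proofs of Theorem 1 and Corollary 1

Write $D=\|g^+-g^-\|$, and let $\Omega$ be the event of Proposition 2.

**Lower bound of Theorem 1.** Under $a^+$, record $X^+$. Under $a^-$, record $X^+$ on $\Omega$ and $X^-$ elsewhere. Both records are admissible, and they coincide on $\Omega$. The two risks therefore add up to at least $\mathbb P(\Omega)D^2/2\ge D^2/4$.

**Upper bounds.** Suppose that a random function $u$ satisfies $\sup_t\mathbb E(u(t)-G(t))^2\le C/N$. By (5) applied to $u-G$, the estimator $\sum_{j<m}\mu_j(u)\varphi_j$ has risk at most $R^2m^{-2\beta}+Cm^2/N$. This gives the stated rate for $m\asymp N^{1/(2\beta+2)}$.

In Theorem 1, $u=N^{-1}\sum_iY_i^2$ satisfies the condition because $\sigma^2\le1/N$. In Corollary 1(ii), take for $u(t)$ the mean of the squared observations at the first grid point $l/J\ge t$. It satisfies the condition because $|G(l/J)-G(t)|^2\le\|g\|^2/J$ and the noise variance is at most $N^{-2}$.

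**Corollary 1(i).** Take $\sigma=\exp(-c_1N^\zeta)$ with $c_1\le1$. Since $\zeta\le1/(4\beta)$, condition (2) holds for $N$ large, and $D^2\ge c\,c_1^{-4\beta/(\beta+1)}N^{-\tau}$. Choose $c_1$ so that $D^2$ exceeds $128$ times the maximal risk.

Each event $\{\|\hat g(X^\pm)-g^\pm\|>D/4\}$ then has probability at most $1/8$. So at some point of $\Omega$, the inputs differ by at most $\sigma$ and the outputs by at least $D/2$. The Lipschitz constant is at least $D/(2\sigma)\ge\exp(c_1N^\zeta/2)$.

**Lower bound of Corollary 1(ii).** Take $\sigma=N^{-2A-1}$. Given the coupled paths, on $\Omega$, the Kullback divergence between the two noisy data sets is at most $NJ\sigma^2N^{2A}/2\to0$. They can thus be coupled to coincide with probability at least $1/4$, and the two risks add up to at least $D^2/8$. □

### 6.4. Two lemmas

For an integer $n\ge1$, put

$$\omega=\pi n,\qquad q(t)=(-1)^{\lfloor nt\rfloor}\mathbf 1_{t\ge0},\qquad f(t)=\psi(t)\cos\omega t,\qquad f_\pm=f'/\omega\pm f.$$

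The covariances of $f_+$ and $f_-$ differ by a small kernel of rank one:

$$K_{f_+}(s,t)-K_{f_-}(s,t)=-\frac2\omega\int_0^\infty\partial_x[f(s-x)f(t-x)]\,dx=\frac2\omega f(s)f(t).\tag{10}$$

The difference of their squares, however, is not small:

$$\Delta:=f_+^2-f_-^2=\frac2\omega(f^2)'=-2\psi^2\sin2\omega t+\frac4\omega\psi\psi'\cos^2\omega t.\tag{11}$$

We have $\int\Delta=0$, and $\|\Delta\|\to\sqrt2\|\psi^2\|$ as $n\to\infty$. By (A2), $\sum_jw_j^\beta\langle\Delta,\varphi_j\rangle^2\le C\omega^{2\beta}$.

The first lemma provides a factor that hides the difference (10).

**Lemma 1.** *There are $\varepsilon_0,C>0$ such that the following holds for all $n\ge1$ and $0\le\varepsilon\le\varepsilon_0$. The kernel $b=q\,(g_*-\varepsilon f_-^2)^{1/2}$ is well defined, and $f=b*v$ on $I$ for some $v$ with $\|v\|\le C$.*

**Proof.** Let $h=1/n$ and $Sy(t)=y(t-h)$. On functions vanishing on the negative half-line, $1+S$ and $1-S$ are inverted by locally finite geometric series, and $q=(1-S)(1+S)^{-1}\mathbf 1_{\mathbb R^+}$.

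For a function $F(t,x)$ that is $C^2$ in $t$ and vanishes for $t\notin[1/8,7/8]$, define

$$\mathcal JF(t,x)=F(t,x)+2\sum_{j\ge1}(-1)^jF(t-jh,x).$$

This is the sum of the second differences of $F(\cdot,x)$ over the adjacent intervals $[t-(2j+2)h,t-2jh]$, $j\ge0$. Each second difference is the integral of $\partial_t^2F$ against a tent function of height $h$. Hence

$$|\mathcal JF|\le h\sup|\partial_t^2F|.\tag{12}$$

Suppose also that $F(t,x+1)=-F(t,x)$, and put $y(t)=F(t,nt)$ and $z(t)=\mathcal JF(t,nt)$. Then $z=(1+S)(1-S)^{-1}y$. If $z$ has locally bounded variation, it follows that

$$y=q*dz.\tag{13}$$

First take $F(t,x)=e^{\gamma t}\psi(t)\cos\pi x$. By (12), applied to $\partial_tF$ and $\partial_xF$, we have $|z'|\le C$. Set $q_\gamma(t)=e^{-\gamma t}q(t)$. Multiplying (13) by $e^{-\gamma t}$ gives $f=q_\gamma*v_0$, where $v_0=e^{-\gamma t}z'$ satisfies $\|v_0\|\le C$.

Next, write $f_-(t)=\alpha(t,nt)$, where $\alpha(t,x)=(\psi'(t)/\omega-\psi(t))\cos\pi x-\psi(t)\sin\pi x$. Let

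$$H(t,x)=\big(1-\varepsilon\alpha^2(t,x)/g_*(t)\big)^{1/2}-1.$$

For small $\varepsilon_0$, this function is smooth and $1$-periodic in $x$. It and its derivatives up to order three are bounded by $C\varepsilon$, uniformly in $n$.

Take now $F=(-1)^{\lfloor x\rfloor}H$, so that $z(t)=q(t)\,\mathcal JH(t,nt)$. By (12), the jumps of $z$ at the multiples of $h$ are at most $C\varepsilon h$, and its derivative between them is at most $C\varepsilon$. Its variation on each unit interval is thus at most $C\varepsilon$. Consequently, the measure $\nu=e^{-\gamma t}dz$ has total variation at most $1/2$ on $I$ when $\varepsilon_0$ is small.

By (13), $b=\sqrt{B/2}\;q_\gamma*(\delta_0+\nu)$ on $I$. The function $v=\sqrt{2/B}\sum_{j\ge0}(-\nu)^{*j}*v_0$ has the required properties. □

**Lemma 2.** *Let $X$ follow (1) with first kernel $b$, where $b$ and $v$ are as in Lemma 1. Let $Z$ be an independent standard Gaussian variable. Denote by $\mathbb P_0$ and $\mathbb P_1$ the laws on $I$ of $N$ independent copies of $X$ and of $X+\sqrt\delta Zf$. If $0\le\delta\|v\|^2\le1/2$, then every event $\mathcal E$ satisfies*

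$$\mathbb P_1(\mathcal E)^2\le\exp(N\delta^2\|v\|^4)\,\mathbb P_0(\mathcal E).$$

**Proof.** Since $f=b*v$, the second process is obtained by replacing $dW_1$ with $dW_1+\sqrt\delta Zv\,dt$. In an orthonormal basis containing $v/\|v\|$, this changes only one coordinate of the white noise, from $\mathcal N(0,1)$ to $\mathcal N(0,1+x)$, where $x=\delta\|v\|^2$. For $N$ copies of the noise, the likelihood ratio has second moment $(1-x^2)^{-N/2}\le e^{Nx^2}$. The Cauchy-Schwarz inequality concludes. □

### 6.5. Proofs of Theorem 2 and Theorem 4(ii)

The upper bound of Theorem 2 follows from Proposition 1 and $\|g-g_m\|^2\le R^2w_m^{-\beta}$. In the Laguerre case, take $m=\lfloor N^{1/(\beta+1)}\rfloor$ and note that $e^{-T}\le1/N$ for $N$ large.

For the lower bounds, let $s_N=1$ in Theorem 2 and $s_N=\log N$ in Theorem 4(ii). Take $n=\lceil(N/s_N)^{1/(2\beta+2)}\rceil$ and $\varepsilon=c_0\omega^{-\beta}$. Consider the kernels

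$$a^0=(b,\sqrt\varepsilon f_-,0,\dots,0),\qquad a^1=(b,\sqrt\varepsilon f_+,0,\dots,0).$$

Their squared norms are $g_*$ and $g_*+\varepsilon\Delta$. By the properties of $\Delta$, both kernels belong to $\mathcal A_r(\beta)$ for small $c_0$, and

$$D^2:=\varepsilon^2\|\Delta\|^2\asymp(s_N/N)^{\beta/(\beta+1)}.$$

By (10), the laws of their samples are those of Lemma 2 with $\delta=2\varepsilon/\omega$. Since $N\varepsilon^2/\omega^2\le c_0^2s_N$, there is a constant $C_1$, independent of $c_0$, such that

$$\mathbb P_1(\mathcal E)^2\le\exp(C_1c_0^2s_N)\,\mathbb P_0(\mathcal E).\tag{14}$$

This holds when the paths are observed on all of $I$, hence for every horizon.

Let $\mathcal E=\{\|\hat g-g_*\|\ge D/2\}$. The risks at $a^0$ and $a^1$ are at least $\mathbb P_0(\mathcal E)D^2/4$ and $(1-\mathbb P_1(\mathcal E))D^2/4$, respectively.

If $s_N=1$, then by (14) either $\mathbb P_1(\mathcal E)\le1/2$ or $\mathbb P_0(\mathcal E)\ge c$. This proves Theorem 2.

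If $s_N=\log N$, the hypothesis of Theorem 4(ii) gives $\mathbb P_0(\mathcal E)\le CN^{\beta/(\beta+1)-\tau}$. Choose $c_0$ such that $C_1c_0^2<\tau-\beta/(\beta+1)$. By (14), $\mathbb P_1(\mathcal E)\le1/2$ for $N$ large, so the risk at $a^1$ is at least $D^2/8$. □

### 6.6. Proof of Proposition 3

The upper bound follows from Proposition 1(ii).

For the lower bound, let $m=\lceil N^{1/(2\beta+1)}\rceil$ and $\eta=c_0m^{-\beta}$, with $c_0\le1$. Fix a nonzero, nonnegative $\chi\in C_c^\infty((0,1))$. For $\alpha\in\{0,1\}^m$, put

$$u_\alpha(t)=\eta\sum_{l=0}^{m-1}\alpha_l\,\chi\big(2m(t-\tfrac14)-l\big),\qquad a^\alpha=\rho\,(1,\psi+u_\alpha,0,\dots,0).$$

Then $g^\alpha=\rho^2(1+\psi^2+2u_\alpha+u_\alpha^2)$. By (A2), these kernels belong to the class for a small fixed $\rho$. If $\alpha$ and $\alpha'$ differ in at least $m/8$ places, then $\|g^\alpha-g^{\alpha'}\|^2\ge c\eta^2$.

Write $u=u_\alpha$. Since $\psi+u$ vanishes at $0$, the second factor is the time integral of the moving average with kernel $\rho(\psi'+u')$. So $X$ is of the form considered in (A4), with $\phi_t=\rho\mathbf 1_{[0,t]}$ and operator $\mathrm{Id}+K_{\psi'+u'}$.

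The kernel of $K_{\psi'+u'}-K_{\psi'}$ is $F(s,t)+F(t,s)+K_{u'}(s,t)$, where

$$F(s,t)=\int_0^\infty\psi'(s-x)u'(t-x)\,dx=\psi'(s)u(t)-\int_0^\infty\psi''(s-x)u(t-x)\,dx.$$

We have $|F|\le C\eta$. As $\beta\ge2$, we also have $|K_{u'}|\le\|u'\|^2\le C\eta^2m^2\le C\eta$. By (A4), the Kullback divergence between the samples under $a^\alpha$ and $a^0$ is at most $CN\eta^2\le Cc_0^2m$. For small $c_0$, (A5) bounds the minimax risk from below by $c\eta^2\asymp N^{-2\beta/(2\beta+1)}$. □

### 6.7. Proof of Theorem 3

Let $M=\max\mathcal M_N$, $n=(M-1)/2$ and $a=\sqrt{B/2}\,q$. This is the kernel $b$ of Lemma 1 for $\varepsilon=0$. We use the laws of Lemma 2 with $\delta=A\sqrt{\kappa/N}$, where $A$ is a constant. Since $\kappa\le\log N$, $\delta$ tends to zero uniformly in $\kappa$.

By (11), $\langle\Delta,\varphi_{2n}\rangle\to-\sqrt2\|\psi\|^2$. Therefore, for $N$ large,

$$|\mathbb E_1\tilde\theta_{2n}|=\delta\,|\langle(f^2)',\varphi_{2n}\rangle|=\frac{\delta\omega}2|\langle\Delta,\varphi_{2n}\rangle|\ge cA\sqrt\kappa.$$

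By (5), $\operatorname{Var}_1\tilde\theta_{2n}\le CM^2/N\le C$, where $C$ does not depend on $A$ once $\delta\le1$. For $A$ large enough, Chebyshev's inequality gives $\mathbb P_1(\tilde\theta_{2n}^2\ge2\kappa)\ge1/2$. Lemma 2 then yields

$$\mathbb P_0(\tilde\theta_{2n}^2\ge2\kappa)\ge\tfrac14e^{-C\kappa}.$$

On this event, comparing $\tilde m$ with $M$ in (3) gives

$$\|\tilde g_{\tilde m}\|^2\ge\|\tilde g_M\|^2-\operatorname{pen}(M)\ge\tilde\theta_0^2+\kappa.$$

Since $g_*$ is constant, $\|\tilde g_{\tilde m}-g_*\|^2\ge\|\tilde g_{\tilde m}\|^2-\tilde\theta_0^2\ge\kappa\ge1$. □

### 6.8. Proof of Theorem 4(i)

Write $b_m=\|g-g_m\|^2$ and $e_m=\|\tilde g_m-g_m\|^2$. By Section 6.1, the vectors $\xi_i=(\mu_j(X_i^2-G))_{j<m}$ satisfy $\mathbb E|\xi_i|^2\le v_m^2:=CB^2w_m$, with a numerical $C$.

Their coordinates lie in the second Wiener chaos. By (A6) and Minkowski's inequality, $\mathbb E|\xi_i|^p\le p^pv_m^p\le p!\,(ev_m)^p$ for integers $p\ge2$. The Bernstein inequality in (A6) then gives, for a numerical $A$,

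$$\mathbb P\Big(\|\tilde g_m-\mathbb E\tilde g_m\|>Av_m\sqrt{\log N/N}\Big)\le2N^{-3}.$$

Moreover, $\|\mathbb E\tilde g_m-g_m\|^2$ vanishes in the trigonometric case. In the Laguerre case it is at most $2B^2m/N$ for $N$ large. Hence, if $\kappa_0$ is large enough, the event

$$\Omega=\{e_m\le\operatorname{pen}(m)/4\text{ for all }m\in\mathcal M_N\}$$

satisfies $\mathbb P(\Omega^c)\le2N^{-2}$.

Work on $\Omega$ and fix $m\in\mathcal M_N$. If $\tilde m>m$, then (3) gives

$$\operatorname{pen}(\tilde m)-\operatorname{pen}(m)\le\sum_{m\le j<\tilde m}\tilde\theta_j^2\le2b_m+\operatorname{pen}(\tilde m)/2.$$

The loss $b_{\tilde m}+e_{\tilde m}$ is then at most $2b_m+\operatorname{pen}(m)/2$. If $\tilde m\le m$, then (3) gives $\|\tilde g_m-\tilde g_{\tilde m}\|^2\le\operatorname{pen}(m)$, and the loss is at most $2\operatorname{pen}(m)+2(b_m+e_m)$. In both cases, it is at most $3(b_m+\operatorname{pen}(m))$.

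On $\Omega^c$, the loss is at most $\|g\|^2+e_M$, where $M=\max\mathcal M_N$. By (A6) again, $\mathbb Ee_M^2\le C(B^2w_M/N)^2\le C$. By the Cauchy-Schwarz inequality, $\Omega^c$ contributes at most $C/N$ to the risk. Therefore

$$\mathbb E\|\tilde g_{\tilde m}-g\|^2\le3\min_{m\in\mathcal M_N}\big(R^2w_m^{-\beta}+\operatorname{pen}(m)\big)+C/N.$$

It remains to take $w_m\asymp(N/\log N)^{1/(\beta+1)}$. □

## 7. Appendix

**(A1) Laguerre functions.** The following identities are classical; the last holds for $\operatorname{Re}z>-1$:

$$\ell_j(0)=\sqrt2,\qquad\ell_j'=-\ell_j-2\sum_{k<j}\ell_k,\qquad-(t\ell_j')'+t\ell_j=(2j+1)\ell_j,$$

$$\int_0^\infty\ell_j(t)e^{-zt}dt=\sqrt2\,\frac{(z-1)^j}{(z+1)^{j+1}}.$$

**(A2) Regularity of oscillating functions.** Let $u\in C_c^\infty((0,1))$, $\omega\ge1$ and $k=\lceil\beta/2\rceil$. If $\|u^{(l)}\|_\infty\le A\omega^l$ for $0\le l\le2k$, then, for both bases,

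$$\sum_jw_j^\beta\langle u,\varphi_j\rangle^2\le CA^2\omega^{2\beta}.$$

Indeed, $\varphi_j$ is an eigenfunction, with eigenvalue at least $w_j$, of $\mathcal Lu=-u''$ or of $\mathcal Lu=-(tu')'+tu$. Thus $\sum_jw_j^{2k}\langle u,\varphi_j\rangle^2\le\|\mathcal L^ku\|^2\le CA^2\omega^{4k}$. One concludes with $w^\beta\le\omega^{2\beta}(1+(w/\omega^2)^{2k})$.

**(A3) Polynomials.** Let $F\in C^k([-1,1])$ and $p>k$. By Jackson's theorem (Cheney (1966), Chapter 4), some polynomial of degree at most $p$ approximates $F$ uniformly within

$$\Big(\frac{\pi}{2(p-k+2)}\Big)^k\|F^{(k)}\|_\infty.$$

The orthonormal Legendre polynomials on $[0,1]$ satisfy $\int_0^1(P_j')^2=2j(j+1)(2j+1)$.

**(A4) Gaussian divergences.** Let $\Sigma_0,\Sigma_1\ge\lambda\,\mathrm{Id}$, with $\lambda>0$, be bounded self-adjoint operators on a real Hilbert space, and let $(\phi_t)$ be a family of vectors. The Kullback divergence between the centered Gaussian processes with covariances $\langle\Sigma_i\phi_s,\phi_t\rangle$, $i=0,1$, is at most $\|\Sigma_1-\Sigma_0\|_{HS}^2/(2\lambda^2)$.

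Indeed, in finite dimension the two divergences add up to $\frac12\operatorname{tr}[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)]$. Apply this to the compressions onto the span of finitely many $\phi_t$, and take the supremum.

**(A5) Many hypotheses** (Tsybakov (2009), Lemma 2.9 and Theorem 2.5). For $m\ge8$, there are $M\ge2^{m/8}$ and vectors $\alpha^0=0,\alpha^1,\dots,\alpha^M$ in $\{0,1\}^m$ at mutual Hamming distance at least $m/8$. If $M+1\ge3$ hypotheses have targets at mutual distance at least $D$, and $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le(\log M)/16$ for all $j$, then the minimax squared risk is at least $cD^2$, with a numerical $c$.

**(A6) Moments and deviations.** A variable $\xi$ in the second Wiener chaos satisfies $(\mathbb E|\xi|^p)^{1/p}\le(p-1)(\mathbb E\xi^2)^{1/2}$ for $p\ge2$ (Janson (1997), Theorem 5.10).

Let $\xi_i$ be independent centered vectors in a Hilbert space, with $\sum_i\mathbb E|\xi_i|^p\le p!\,VH^{p-2}/2$ for all integers $p\ge2$. Then, for $x>0$ (Pinelis and Sakhanenko (1986)),

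$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Hx}\Big).$$
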